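\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Edge preservation by $\alpha$-stable sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that $\alpha$-stable sheets, $1\le\alpha<2$, preserve edges in a literal sense when they are used as priors in linear Bayesian inverse problems on $[0,1]^d$. Suppose that the unknown is a step function with $k$ corners, observed indirectly in white noise. As the noise vanishes, a posterior sample consists of exactly $k$ large jumps, one at each corner, and a remainder which tends to zero uniformly. The prior is fixed, and the result holds in every dimension, for mildly as well as severely ill-posed problems. We determine the exact exponents at which the positions and the heights of the jumps are recovered. For $d\ge2$ the position exponent has three regimes, which meet at the degrees of ill-posedness $1/2$ and $2$. For $d=1$ we obtain posterior contraction in the Skorokhod metric.
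\end{abstract}

\maketitle
\tableofcontents
\noindent\textbf{AMS subject classifications:} 60G52, 62G20, 62M40, 35R30.

\section{Introduction}

In the Bayesian approach to an inverse problem, a prior distribution supplies the information that indirect and noisy measurements lack \cite{Stuart}. Forward maps usually blur, so the fine structure of a posterior sample is largely decided by the prior. In imaging, the fine structure that matters most is the edges.

A prior is commonly called edge-preserving if its samples can jump. This says little about the posterior. Samples from the posterior might still represent an edge by several nearby steps, oscillate around it, or contain narrow spikes elsewhere. None of these defects is visible in $L^p$ for $p<\infty$. In this paper we show that they do not occur for stable sheets.

\subsection{Related work}

Lassas and Siltanen \cite{LS} showed that the total variation prior loses its edge-preserving character under mesh refinement. Besov priors \cite{LSS} and Cauchy difference priors \cite{MRHL} were proposed in response. Well-posedness for heavy-tailed priors was established by Sullivan \cite{Sullivan} and Hosseini \cite{Hosseini}.

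Our starting point is the work of Chada, Lasanen and Roininen \cite{CLR}. They constructed $\alpha$-stable sheets as priors on $L^p$ and Sobolev spaces, proved well-posedness and convergence of discretized posteriors, and asked about contraction rates. The ability of Cauchy and stable priors to reconstruct edges has been demonstrated numerically in \cite{MRHL,SCR,SSCR}.

Contraction rates for spatially inhomogeneous unknowns are known for Laplace priors \cite{AW} and for heavy-tailed series priors \cite{AC,ACE}. These results bound norms of the error and do not describe the jumps of a sample. The general method of \cite{GGV} is also too coarse for our question. It discards events of exponentially small prior probability, whereas a spurious spike has only a polynomially small probability under a stable prior.

In one dimension and with direct observations, Lian \cite{Lian} proved that priors on step functions with finitely many jumps recover the number and the positions of the jumps. Discrete heavy-tailed difference priors, with a scale depending on the sample size, are studied in \cite{SC}. A stable sheet is different in that it has infinitely many jumps in every open set, and the data constrain a growing number of them. Minimax rates for locating a jump from indirect observations are due to Neumann \cite{Neumann} and to Goldenshluger, Tsybakov and Zeevi \cite{GTZ}. Our band-limited probe functions are of the kind used in \cite{GTZ}.

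\subsection{Our contribution}

We observe $Ku^\dagger$ in white noise of level $n^{-1/2}$, where $u^\dagger$ is a linear combination of $k$ indicator functions of orthants. This covers all linear combinations of indicators of axis-parallel boxes in the open cube. The prior is the $\alpha$-stable sheet with $1\le\alpha<2$, which includes the Cauchy sheet. It does not depend on $n$, $K$ or $k$. Our main result is Theorem \ref{thm:main}, and its content is as follows.

\begin{itemize}
\item[(i)] With posterior probability tending to one, a sample has exactly one large jump at each corner of $u^\dagger$, and the sum of all its other jumps is uniformly small. This holds for deconvolution, for tomography and for the backward heat equation. A smooth background can be added to $u^\dagger$, if a smooth Gaussian field is added to the prior.

\item[(ii)] We give matching upper and lower bounds, up to subpolynomial factors, for the errors in the heights and the positions of these jumps. Let $K$ smooth by $\beta$ derivatives and put $R=n^{1/(2\beta+d+2d/\alpha)}$. The height error is $R^{-d/\alpha}$, and the position error is
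\begin{equation}\label{eq:rates}
\rho\asymp
\begin{cases}
n^{-1/(2\beta+1)}, & 0\le\beta\le 1/2,\\
n^{-1/2}R^{(\beta-1/2)(\beta+d)/(\beta+1)}, & 1/2\le\beta\le2,\\
R^{-1-d/\alpha}, & \beta\ge2.
\end{cases}
\end{equation}
In planar X-ray tomography this gives $\rho\asymp n^{-1/2}$.

\item[(iii)] For $d=1$ the posterior contracts in the Skorokhod $J_1$ metric. No prior with continuous paths can do this.
\end{itemize}

The proof compares the posterior with the one produced by pure noise, so that the exponentially small factors caused by the small jumps cancel. Anderson's inequality then bounds the jumps from above, and a resolvent inequality bounds the normalizing constant from below. What remains is a finite-dimensional volume count, as in Bayesian model selection.

\subsubsection{Outline.}
Section 2 collects notation and the conditions on the forward map. In Section 3 we write the sheet as a Gaussian mixture and derive the comparison inequalities. Section 4 contains the main theorem and its proof. Section 5 lists questions that remain open.

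\section{Background material}

\subsection{Notation and preliminaries}

Let $T=[0,1]^d$. For $x\in T$, let $\chi_x$ be the indicator function of $\{y\in T: y_l\ge x_l \text{ for all } l\}$. Boxes are axis-parallel, and $|D|$ is the volume of a box $D$. For $L\in[1,\infty)^d$ we write $|L|=L_1\cdots L_d$ and $L_{\max}=\max_lL_l$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$.

We use three standard results.

\emph{Anderson's inequality} \cite[Theorem 2.8.10]{Bogachev}. If $\nu$ is a centred Gaussian measure on $\R^{\mathbb N}$ and $B$ is a convex symmetric Borel set, then $\nu(B+v)\le\nu(B)$ for all $v\in\R^{\mathbb N}$.

\emph{Mecke's formula} \cite[Theorem 4.4]{LP}. If $\mathcal P$ is a Poisson process with diffuse $\sigma$-finite intensity $\lambda$ and $F\ge0$ is measurable, then
\[
\E\sum_{\substack{p_1,\dots,p_m\in\mathcal P\\ \text{distinct}}}F(p_1,\dots,p_m,\mathcal P)
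=\int\E F(p_1,\dots,p_m,\mathcal P\cup\{p_1,\dots,p_m\})\,d\lambda^m .
\]

\emph{Dudley's inequality} \cite[Theorem 8.1.6]{Vershynin}. Let a separable process have sub-Gaussian increments for a pseudometric with covering numbers $\mathcal N(r)$ and diameter $w$. Then its oscillation exceeds $C\big(\int_0^w\sqrt{\log\mathcal N(r)}\,dr+tw\big)$ with probability at most $2e^{-t^2}$.

\subsection{Bayesian inverse problems}

Let $K:L^2(T)\to G$ be a bounded linear map into a separable Hilbert space, which we identify with $\ell^2\subset\R^{\mathbb N}$. The data are
\[
Y=\sqrt n\,Ku+W,
\]
where $W$ has the standard Gaussian distribution $\gamma$ on $\R^{\mathbb N}$. For $\psi\in G$, the pairing $\ip{\psi}{Y}$ is defined as an almost sure limit. A prior $\mu$ gives the posterior
\[
\mu^Y(du)\propto\exp\big(\sqrt n\ip{Ku}{Y}-\tfrac n2\|Ku\|^2\big)\,\mu(du).
\]
The response to a unit jump at $x$ is denoted by $v_x=\sqrt n\,K\chi_x$.

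\begin{defn}
We consider the following conditions on the forward map.
\begin{itemize}
\item[] \emph{\textbf{FM1.}} There is $\beta\ge0$ such that $\|Ku\|\asymp\|u\|_{H^{-\beta}(\R^d)}$, where $u$ is extended by zero. In this case we put $\kappa(r)=\max(1,r)^{-\beta}$.
\item[] \emph{\textbf{FM2.}} There is a positive, continuous, non-increasing function $\kappa$, equal to $1$ on $[0,1]$, such that
\[
\|Ku\|^2\asymp\sum_{\xi\in(\pi\mathbb N)^d}\kappa(|\xi|)^2\Big(\int_Tu(x)\prod_l\sin(\xi_lx_l)\,dx\Big)^2 .
\]
\end{itemize}
\end{defn}

Condition FM1 holds for the identity and for convolutions whose Fourier multiplier has modulus comparable to $(1+|\xi|)^{-\beta}$. It holds for the Radon transform with $\beta=(d-1)/2$ \cite[Theorem II.5.1]{Natterer}. Condition FM2 allows any speed of decay. For the Dirichlet heat semigroup at time $t$ it holds with $\kappa(r)=\min(1,e^{t(1-r^2)})$. We use these conditions only through the next lemma.

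\begin{lem}\label{lem:K}
Assume FM1 or FM2.
\begin{itemize}
\item[(i)] For $\psi\in G$, the function $F(x)=\ip{\psi}{v_x}$ has a $2$-periodic extension whose Fourier coefficients $\widehat F(\xi)$, $\xi\in\pi\mathbb Z^d$, satisfy
\[
\sum_\xi|\widehat F(\xi)|^2\lesssim\|F\|_{L^2(T)}^2,\qquad
\sum_\xi\frac{\prod_l(1+\xi_l^2)}{\kappa(|\xi|)^2}|\widehat F(\xi)|^2\lesssim n\|\psi\|^2 .
\]
\item[(ii)] Let $g$ be a linear combination of the functions $\prod_l\sin(\xi_lx_l)$ with $\xi\in(\pi\mathbb N)^d$ and $|\xi|\le r$. Then $g=\sqrt nK^*\psi$ for some $\psi$ with $\|\psi\|\lesssim\|g\|_{L^2(T)}/(\sqrt n\,\kappa(r))$.
\end{itemize}
\end{lem}

\begin{proof}
For (i), put $g=\sqrt nK^*\psi$, so that $F(x)=\int\chi_xg$. Under FM1, duality shows that $g$ is the restriction of a function whose $H^\beta(\R^d)$ norm is $\lesssim\sqrt n\|\psi\|$. Hence $F$ is bounded by $C\sqrt n\|\psi\|$ in each of the $d$ tensor products $H^1\otimes\dots\otimes H^{1+\beta}\otimes\dots\otimes H^1$ of Sobolev spaces on $[0,1]$. Apply in every variable an extension operator from $[0,1]$ to $\R/2\mathbb Z$ which is bounded on $L^2$, $H^1$ and $H^{1+\beta}$.

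Under FM2, the sine coefficients of $g$ satisfy $\sum\kappa(|\xi|)^{-2}g_\xi^2\lesssim n\|\psi\|^2$, and
\[
F(x)=\sum_\xi g_\xi\prod_l\frac{\cos(\xi_lx_l)-\cos\xi_l}{\xi_l}.
\]
We take the even extension. For $I\subset\{1,\dots,d\}$, the Cauchy--Schwarz inequality bounds the coefficient of $\prod_{l\in I}\cos(\xi_lx_l)$ by $C\prod_{l\in I}\xi_l^{-1}(\sum g_\xi^2)^{1/2}$, where the sum is over $(\xi_l)_{l\notin I}$. The claim follows because $\kappa$ is non-increasing.

For (ii), both conditions give $|\ip{u}{g}|\lesssim\|Ku\|\,\|g\|_{L^2(T)}/\kappa(r)$. Under FM1 this is seen by multiplying $g$ with a fixed smooth cutoff equal to $1$ on $T$. The Riesz representation theorem provides $\psi$.
\end{proof}

\section{$\alpha$-stable sheets as Gaussian mixtures}

\subsection{Series representation}

Fix $c_0>0$. Let $\mathcal P$ be a Poisson process of \emph{atoms} $p=(x_p,s_p,a_p)\in T\times(0,\infty)\times\R$ with intensity
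\[
\lambda(dx,ds,da)=c_0\,dx\;s^{-1-\alpha}ds\;\mathcal N(0,s^2)(da).
\]
We call $x_p$ the position, $s_p$ the scale and $a_p$ the height of $p$. The $(x,a)$-marginal of $\lambda$ is a constant multiple of $|a|^{-1-\alpha}dx\,da$. Therefore
\begin{equation}\label{eq:sheet}
U=\sum_{p\in\mathcal P}a_p\chi_{x_p},
\end{equation}
summed in the order of decreasing scale, is the symmetric $\alpha$-stable sheet. This is its LePage series with Gaussian multipliers \cite{ST}, and one value of $c_0$ gives the normalization of \cite{CLR}. The terms of \eqref{eq:sheet} are called the \emph{jumps} of $U$.

Let $S=\{(x_p,s_p):p\in\mathcal P\}$. Given $S$, the series is Gaussian and $\sum s_p^2<\infty$. Consider a subseries chosen according to $S$, and let $w^2$ be its sum of squared scales. Slice the $l$th coordinate according to the value of $\sum s_p^21\{(x_p)_l\le y_l\}$. This bounds the covering numbers of $T$, in the canonical metric of the subseries, by
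\begin{equation}\label{eq:cover}
\mathcal N(tw)\le(1+d/t^2)^d .
\end{equation}
By the inequalities of Dudley and L\'evy, \eqref{eq:sheet} converges uniformly almost surely.

Let $V$ be a centred Gaussian field with paths in $C^\infty(T)$. The choice $V=0$ gives the pure stable prior. Under the probability $\PP$, with expectation $\E$, we let $\mathcal P$, $V$ and $W$ be independent and put
\[
Y=\sqrt n\,K(U+V)+W .
\]
The posterior is the conditional distribution given $Y$. Given $S$, the vector $Y$ is centred Gaussian with covariance
\[
C_S=I+\operatorname{Cov}(\sqrt nKV)+\sum_ps_p^2\,v_{x_p}\otimes v_{x_p}.
\]
We write $J_v=\ip{v}{C_S^{-1}v}$ and $q(x)=J_{v_x}$.

\subsection{Comparison inequalities}

Let $H=\sqrt nK(U+V)$. By martingale convergence, the function
\[
Z(y)=\limsup_{m\to\infty}\E\exp\sum_{j\le m}\big(y_jH_j-H_j^2/2\big)
\]
is a density of $Y$ with respect to $\gamma$. It is convex and even, and $Z\ge\E e^{-\|H\|^2/2}>0$. Thus $h=1/Z$ is bounded and has convex symmetric superlevel sets. For $v\in G$ and an event $E$, define
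\[
\Q_v(E)=\E[1_E\,h(Y-v)],\qquad \omega(S)=\E[h(Y)\mid S].
\]
Under $\Q_0$ the data are pure noise, and the other variables are drawn from the posterior. In particular, $\E\,\omega(S)=1$.

\begin{lem}\label{lem:dom}
The following hold for every $v\in G$.
\begin{itemize}
\item[(i)] Suppose that, given $S$, the pair $(X,Y)$ is centred Gaussian and $X$ has variance $w^2$. Then
\[
\E[e^Xh(Y-v)\mid S]\le e^{w^2/2}\omega(S).
\]
Hence $\Q_v$ has mass at most $1$, and $\Q_v(|X|>tw)\le2e^{-t^2/2}$.
\item[(ii)] If $A\subset\mathcal P$ is chosen according to $S$ and $t\ge1$, then
\[
\Q_v\Big(\Big\|\sum_{p\notin A}a_p\chi_{x_p}\Big\|_\infty>Ct\Big(\sum_{p\notin A}s_p^2\Big)^{1/2}\Big)\le2e^{-t^2}.
\]
\item[(iii)] For measurable $F\ge0$, the $\Q_v$-integral of the sum of $F(p_1,\dots,p_m)$ over distinct atoms is at most $\int F\,d\lambda^m$.
\item[(iv)] $\omega(S\cup\{(x,s)\})\ge(1+s^2q(x))^{-1/2}\omega(S)$.
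\end{itemize}
\end{lem}

\begin{proof}
Given $S$, the weight $e^{X-w^2/2}$ translates the distribution of $Y$. Anderson's inequality, applied to the superlevel sets of $h$, gives (i).

By (i), the measure $\omega(S)^{-1}h(Y-v)\,d\PP(\cdot\mid S)$ has mass at most $1$. Under it, the series in (ii) has sub-Gaussian increments in its canonical metric. Assign the missing mass to the zero process, and apply Dudley's inequality with \eqref{eq:cover}. This gives (ii).

By Mecke's formula, the integral in (iii) equals
\[
\int F\;\E h\Big(Y+\sum_{j\le m}a_{p_j}v_{x_{p_j}}-v\Big)\,d\lambda^m,
\]
and the expectation is at most $1$ by (i).

For (iv), the Cameron--Martin formula and the evenness of $h$ give
\[
\E[h(Y+av_x)\mid S]=e^{-a^2q(x)/2}\,\E\big[h(Y)\cosh\big(a\ip{C_S^{-1}v_x}{Y}\big)\mid S\big]\ge e^{-a^2q(x)/2}\omega(S).
\]
Now integrate over $a\sim\mathcal N(0,s^2)$.
\end{proof}

We define the \emph{mass} of a measurable family $\mathcal K$ of finite nonempty sets of atoms as
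\[
\|\mathcal K\|=\sum_{m\ge1}\frac1{m!}\lambda^m\big\{(p_1,\dots,p_m):\{p_1,\dots,p_m\}\in\mathcal K\big\}.
\]
Part (iii) has the following immediate consequence.

\begin{cor}\label{cor:count}
The number of collections of $j$ disjoint members of $\mathcal K$ contained in $\mathcal P$ has $\Q_v$-integral at most $\|\mathcal K\|^j/j!$. This is at most $e^{-j}$ when $j\ge e^2\|\mathcal K\|$.
\end{cor}

\section{Posterior analysis}

\subsection{The setup}

From now on, $1\le\alpha<2$ and $K$ satisfies FM1 or FM2. The true unknown is
\begin{equation}\label{eq:truth}
u^\dagger=\sum_{j=1}^ka_j^\dagger\chi_{x_j^\dagger}+g^\dagger .
\end{equation}
Here $k\ge0$, the \emph{corners} $x_j^\dagger\in(0,1)^d$ are distinct, and $a_j^\dagger\ne0$. The function $g^\dagger$ lies in the Cameron--Martin space of $V$, so $g^\dagger=0$ if $V=0$.

Put $v^\dagger=\sqrt nKu^\dagger$ and $\Q=\Q_{v^\dagger}$. Let $\PP^\dagger$ be the probability under which $Y-v^\dagger\sim\gamma$ and the other variables are drawn from the posterior. We say that a property holds \emph{typically} if its $\PP^\dagger$-probability tends to $1$ as $n\to\infty$.

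Define the bandwidth $R=R_n\to\infty$ and the related quantities by
\begin{equation}\label{eq:scales}
n\kappa(R)^2=R^{d+2d/\alpha},\quad N=R^d,\quad\delta=N^{-1/\alpha},\quad\sigma=\delta N^{1/2},\quad\zeta=\sigma+R^{-1/\alpha}.
\end{equation}
Note that $\sigma^2=\delta^{2-\alpha}$, and that $\delta\le\sigma\le\zeta$ decay like powers of $N$. For $L\in[1,\infty)^d$ put
\begin{equation}\label{eq:rho}
e(L)=\frac{\sigma}{|L|^{1/2}}+\frac{|L|^{1/2}}{\sqrt n\,\kappa(L_{\max})},\qquad
\rho=\inf\Big\{\frac{e(L)}{L_1}:e(L)\le1\Big\}.
\end{equation}
The number $e(L)$ is the accuracy with which a jump can be measured by a probe with side lengths $1/L_l$. Its first term comes from the small jumps of the prior and its second from the noise. Since $|L|\ge N$ implies $L_{\max}\ge R$, we have for large $n$
\begin{equation}\label{eq:elower}
e(L)\ge\delta\max\Big(\frac N{|L|},\frac{|L|}N\Big)^{1/2},\qquad e(R,\dots,R)=2\delta,\qquad\frac{\delta^3}N\le\rho\le\frac{2\delta}R .
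\end{equation}

We fix a small $\varepsilon>0$ and put $b=N^\varepsilon$. The notation $X\preceq X'$ means that $X\le b^CX'$ for large $n$, where $C$ depends only on $d$, $\alpha$ and $k$. It is essential that exponents of $b$ never depend on $\varepsilon$. Multiplicative constants may do so. We write $O(N^{-\infty})$ for a quantity which is $O(N^{-m})$ for every $m$.

\subsection{A lower bound for the normalizing constant}

We first identify the changes of the data which the small jumps can absorb. They are measured by the norm
\[
\|v\|_*=\sup\Big\{\ip{v}{\psi}:\|\psi\|^2+\sigma^2\int_T\ip{\psi}{v_x}^2dx\le1\Big\}.
\]

\begin{lem}\label{lem:norm}
For $x,x'\in T$ with $t=|x-x'|_\infty\le\rho$,
\[
\|v_x\|_*\lesssim\delta^{-1}\log^dN,\qquad\|v_x-v_{x'}\|_*\lesssim(t/\rho)^{1/4}\log^dN .
\]
\end{lem}

\begin{proof}
Take $\psi$ as in the supremum and $F$ as in Lemma \ref{lem:K}. Let the entries of $L$ be powers of $2$. The block of frequencies with $L_l\le\max(1,|\xi_l|)<2L_l$ for all $l$ has $O(|L|)$ elements. By Lemma \ref{lem:K}(i), the sum of $|\widehat F|$ over this block is
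\[
\lesssim|L|^{1/2}\min\big(\sigma^{-1},\sqrt n\,\kappa(L_{\max})/|L|\big)\lesssim1/e(L).
\]
Summing over $L$ with \eqref{eq:elower} gives the first bound. In the same way,
\[
|F(x)-F(x')|\lesssim\sum_L\frac{\min(1,tL_{\max})}{e(L)} .
\]
The function $e$ is symmetric, so each term with $e(L)\le1$ is at most $t/\rho$.

If $e(L)>1$, we claim that $\rho L_{\max}\le4e(L)^2$. We may assume that $L_1=L_{\max}>4e(L)^2$. Divide $L_1$ by $4e(L)^2$ to obtain $L'$. Both terms of $e(L')$ are at most $1/2$, so $\rho\le1/L_1'$, as claimed. The corresponding term of the sum is therefore at most
\[
(tL_{\max})^{1/4}/e(L)\le(4t/\rho)^{1/4}e(L)^{-1/2}.
\]
Finally, $\sum_L\min(1,e(L)^{-1/2})\lesssim\log^dN$ by \eqref{eq:elower}.
\end{proof}

The next lemma shows that enough small jumps survive the conditioning on the data. Its proof is a leave-one-out resolvent computation of the type used in random matrix theory \cite{SB}.

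\begin{lem}\label{lem:resolvent}
For large $n$, we have $\E[\omega(S)J_v]\le b\,\|v\|_*^2$ for all $v\in G$.
\end{lem}

\begin{proof}
Write $\E_0$ and $\|\cdot\|_m$ for the expectation and the $L^m$ norm under the probability $\omega(S)\,d\PP$. Put
\[
\vartheta=1-\alpha/2\le1/2,\qquad\Lambda=\max\big(1,\delta^2\sup_xq(x)\big),\qquad\psi=C_S^{-1}v .
\]
Since $C_S\ge I$, both $J_v$ and $\Lambda$ are bounded for fixed $n$. We have
\begin{equation}\label{eq:J}
J_v=\ip{\psi}{C_S\psi}\ge\|\psi\|^2+\sum_ps_p^2\ip{\psi}{v_{x_p}}^2 .
\end{equation}
Add a point $(x,s)$ to $S$ and let $r=1+s^2q(x)$. By the Sherman--Morrison formula, $\ip{\psi}{v_x}$ is divided by $r$, and $J_v$ is divided by at most $r$. By Lemma \ref{lem:dom}(iv), $\omega$ is divided by at most $r^{1/2}$. Moreover, if $v_x\ne0$, then
\[
\int_0^\infty\frac{s^{1-\alpha}\,ds}{(1+s^2q(x))^{m+3/2}}=c_m\,q(x)^{-\vartheta}\ge c_m\,\sigma^2\Lambda^{-\vartheta}.
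\]
Multiply \eqref{eq:J} by $\omega(S)J_v^{m-1}$ and apply Mecke's formula to $S$. Since $\ip{v}{\psi}=J_v$, we obtain
\[
\E_0J_v^m\gtrsim\E_0\Big[J_v^{m-1}\Lambda^{-\vartheta}\Big(\|\psi\|^2+\sigma^2\int_T\ip{\psi}{v_x}^2dx\Big)\Big]
\ge\frac{\E_0[J_v^{m+1}\Lambda^{-\vartheta}]}{\|v\|_*^2}.
\]
H\"older's inequality gives $(\E_0J_v^m)^{m+1}\le(\E_0[J_v^{m+1}\Lambda^{-\vartheta}])^m\,\E_0\Lambda^{\vartheta m}$. Hence
\begin{equation}\label{eq:Jm}
\|J_v\|_m\lesssim\|v\|_*^2\,\|\Lambda\|_m^\vartheta .
\end{equation}

It remains to bound $\Lambda$. We have $|q(x)^{1/2}-q(x')^{1/2}|\le J_{v_x-v_{x'}}^{1/2}$. Cover $T$ by $O(\rho^{-d})$ cubes of side at most $\rho$. For $m>2d$, apply Kolmogorov's chaining bound in $L^{2m}$ to $q^{1/2}$ on each cube, using \eqref{eq:Jm} and Lemma \ref{lem:norm}. This gives
\[
\|\Lambda\|_m\lesssim\rho^{-d/m}(\log N)^{2d}\,\|\Lambda\|_m^\vartheta .
\]
Thus $\|\Lambda\|_m^\vartheta\le\|\Lambda\|_m^{1-\vartheta}\lesssim\rho^{-d/m}(\log N)^{2d}$. By \eqref{eq:elower}, this is $o(b)$ for a large fixed $m$. Insert this bound in \eqref{eq:Jm}.
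\end{proof}

\begin{thm}\label{thm:transfer}
There is $C=C(d,k)$ such that, uniformly over events $E$,
\[
\PP^\dagger(E)\le o(1)+b^C(\delta\rho^d)^{-k}\,\Q(E).
\]
\end{thm}

\begin{proof}
For $v\in G$, let $\ell_v$ be the density of the law of $Y-v$ with respect to the law of $Y$, both under $\PP$. Under $\Q_v$, the vector $Y-v$ has the law $\ell_v\gamma$. In particular, $\int\ell_v\,d\gamma\le1$. The measures $\Q$ and $\PP^\dagger$ have the same conditional distributions given $Y$, so
\[
d\Q/d\PP^\dagger=\ell_{v^\dagger}(Y-v^\dagger).
\]
It suffices to show that $\ell_{v^\dagger}\ge b^{-C}(\delta\rho^d)^k$ with $\gamma$-probability tending to $1$.

Let $B_j$ be the set of atoms with $|x-x_j^\dagger|_\infty\le\rho/b^4$ and $|a-a_j^\dagger|\le\delta/b$. These sets are disjoint for large $n$, and $\lambda(B_j)\asymp b^{-4d-1}\delta\rho^d$. Put $B=\prod_jB_j$. For $\mathbf p=(p_1,\dots,p_k)\in B$, let $v(\mathbf p)=v^\dagger-\sum_ja_{p_j}v_{x_{p_j}}$. The numbers $n_j$ of atoms of $\mathcal P$ in $B_j$ satisfy
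\[
1\ge n_1\cdots n_k-n_1\cdots n_k\sum_j(n_j-1).
\]
Multiply this by a non-negative function of $Y-v^\dagger$ and use Mecke's formula. We find that, $\gamma$-almost everywhere,
\begin{equation}\label{eq:bonf}
\ell_{v^\dagger}\ge\int_B\ell_{v(\mathbf p)}\,\lambda^k(d\mathbf p)-\sum_j\int_B\int_{B_j}\ell_{v(\mathbf p)-a_pv_{x_p}}\,\lambda(dp)\,\lambda^k(d\mathbf p).
\end{equation}
The subtracted term has $\gamma$-integral $O(\delta)\lambda^k(B)$. It is therefore at most $\lambda^k(B)/(2b)$ with probability $1-O(b\delta)$.

For the first term, the Cameron--Martin formula gives
\[
\ell_v(Y)=\E\big[\exp\big(-\ip{C_S^{-1}v}{Y}-J_v/2\big)\mid Y\big].
\]
Given $S$, the variable $\ip{C_S^{-1}v}{Y}$ has variance $J_v$. By Jensen's inequality and Lemma \ref{lem:dom}(i),
\[
\int(\log\ell_v)_-\,d\gamma\le\E\big[h(Y)\big(|\ip{C_S^{-1}v}{Y}|+J_v/2\big)\big]\lesssim\E\big[\omega(S)(J_v^{1/2}+J_v)\big].
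\]
The right-hand side is bounded uniformly for $v=v(\mathbf p)$, $\mathbf p\in B$. Indeed, $J_{\sqrt nKg^\dagger}$ is at most the squared Cameron--Martin norm of $g^\dagger$. Also $\|v(\mathbf p)-\sqrt nKg^\dagger\|_*\lesssim b^{-1}\log^dN$ by Lemma \ref{lem:norm}, and Lemma \ref{lem:resolvent} applies to this difference.

Apply Jensen's inequality to the average over $B$, and then Markov's inequality. The first term of \eqref{eq:bonf} is at least $\lambda^k(B)/b$ with probability $1-O(1/\log b)$. This completes the proof.
\end{proof}

The factor in Theorem \ref{thm:transfer} is at most a fixed power of $N$. We may therefore discard a union of polynomially many events whose $\Q$-measures are uniformly $O(N^{-\infty})$. We do so without further comment.

\subsection{Clusters of jumps}

We call an atom \emph{marked} if $s_p>s_*:=b^{d+1}\delta$. The marked atoms located in a cube of side $2b/R$ have mass $O(1/b)$.

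Form a graph whose vertices are the marked atoms and the corners. Two vertices are joined if their distance in the supremum norm is at most $b/R$. The atoms in the component of a corner form a \emph{corner cluster}, and the other components are \emph{free clusters}. The \emph{leader} of a finite set of atoms is its atom of largest scale. The \emph{scale} of the set is that of its leader.

\begin{lem}\label{lem:apriori}
There is a constant $m_0$ such that the following hold typically.
\begin{itemize}
\item[(i)] There are at most $N$ marked atoms, and they satisfy $s_p\le N^{m_0}$ and $|a_p|\le s_p\log N$.
\item[(ii)] Every cluster has at most $\log N$ atoms.
\item[(iii)] For every box $D$, the unmarked atoms located in $D$ satisfy $\sum s_p^2\preceq\sigma^2|D|+\delta^2$.
\end{itemize}
\end{lem}

\begin{proof}
We use Corollary \ref{cor:count} and Theorem \ref{thm:transfer}. The marked atoms have mass $O(N/b)$. Those with $s>N^{m_0}$ have mass $O(N^{-m_0})$, and those with $|a|>s\log N$ have mass $O(N^{-\infty})$. This proves (i).

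A cluster violating (ii) contains $m=\lfloor\log N\rfloor$ atoms which are connected, either by themselves or together with one corner. By Cayley's formula for the number of spanning trees, such sets have mass at most $CN(C/b)^{m-1}=O(N^{-\infty})$.

For (iii), we may enlarge $D$ to a box of the grid with mesh $1/\lceil N\rceil$, because $\sigma^2/N=\delta^2$. There are polynomially many such boxes. Let $t=2^{-m}s_*$ with $m\ge0$. Outside an event of $\Q$-measure $e^{-\log^2N-m}$, the box contains at most $C(|D|t^{-\alpha}+\log^2N+m)$ atoms with scale in $(t/2,t]$. Multiply by $t^2$ and sum over $m$.
\end{proof}

We next choose $d+1$ probe shapes. The cube $L^0=(R,\dots,R)$ will measure heights, and $L^i$ will measure the $i$th coordinate of a position. Writing $e_i=e(L^i)$, we require
\begin{equation}\label{eq:shapes}
\min_lL^i_l\ge b^2,\quad e_i\le1/b\quad(0\le i\le d),\qquad e_i/L^i_i\preceq\rho\quad(1\le i\le d).
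\end{equation}
To construct them, take $L$ with $e(L)\le1$ and $e(L)/L_1\le2\rho$. Then $L_1\ge R/4$ by \eqref{eq:elower}. Put $L_1^1=b^{-2d-2}L_1$ and $L^1_l=\max(L_l,b^2)$ for $l\ge2$. For small $\varepsilon$, we have $L^1_1\ge b^2$, $L^1_{\max}\le L_{\max}$ and $b^{-2d-2}\le|L^1|/|L|\le b^{-4}$. Hence $e_1\le\sigma+b^{-2}\le1/b$ and $e_1\le b^{d+1}e(L)$. The shapes $L^2,\dots,L^d$ are permutations of $L^1$. By \eqref{eq:elower}, $e_i\ge\delta$ and $|L^i|\le N/\delta^2$.

Fix an even Schwartz function $\phi$ with $\phi(0)=1$, whose Fourier transform is non-negative and supported in $\{1/2\le\sqrt d\,|\xi|\le1\}$. Then $|\phi|<1$ away from the origin, and all moments of $\phi$ vanish. Put
\[
|y|_i=\max_lL^i_l|y_l|,\qquad D_i(z,r)=\{x:|x-z|_i\le r\},\qquad\varphi_{i,z}(x)=\prod_l\phi\big(L_l^i(x_l-z_l)\big).
\]
For a finite set $A$ of atoms, define its discrepancy from the truth by
\[
\Delta_{i,z}(A)=\sum_{p\in A}a_p\varphi_{i,z}(x_p)-\sum_{j=1}^ka_j^\dagger\varphi_{i,z}(x_j^\dagger).
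\]

\begin{lem}\label{lem:probe}
Consider polynomially many sets $A$ of marked atoms, each chosen according to $S$. Typically, for all these sets, all $i$, and all $z$ with $D_i(z,b)\subset T$,
\[
|\Delta_{i,z}(A)|\lesssim\log N\,\Big(e_i^2+\sum_{p\notin A,\;x_p\in D_i(z,b)}s_p^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:apriori}(i), the Lipschitz constant of $z\mapsto\Delta_{i,z}(A)$ is typically at most a power of $N$. It is thus enough to prove the claim on a sufficiently fine polynomial grid, with $b/2$ in place of $b$.

Fix $z$, write $L=L^i$, and put
\[
\Phi_l(t)=\sum_{m\in\mathbb Z}\big[\phi(L_l(t-z_l+2m))+\phi(L_l(t+z_l+2m))\big],\qquad g(x)=\prod_l(-\Phi_l'(x_l)).
\]
Each $\Phi_l$ is a cosine polynomial with frequencies at most $L_l/\sqrt d$. On $[0,1]$, it agrees with $\phi(L_l(t-z_l))$ up to $O(N^{-\infty})$, and the same holds for the derivatives. In particular, $\|g\|_{L^2(T)}\lesssim|L|^{1/2}$. Lemma \ref{lem:K}(ii) gives $\psi$ with $\|\psi\|\lesssim e_i$ and
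\[
\ip{\psi}{v_x}=\prod_l\big(\Phi_l(x_l)-\Phi_l(1)\big)=\varphi_{i,z}(x)+O(N^{-\infty}).
\]
This is $O(N^{-\infty})$ outside $D_i(z,b/2)$.

Expand $V$ around $z$ by Taylor's formula. The vanishing moments of $\phi$ and the bound $L_l\ge b^2$ show that $\int gV$ has variance $O(N^{-\infty})$. Since $g^\dagger$ is in the Cameron--Martin space, also $\int gg^\dagger=O(N^{-\infty})$.

Let $X=\ip{\psi}{Y}-\sum_{p\in A}a_p\ip{\psi}{v_{x_p}}$. On the event of Lemma \ref{lem:apriori},
\[
\Delta_{i,z}(A)=\ip{\psi}{Y-v^\dagger}-X+O(N^{-\infty}).
\]
Under $\PP^\dagger$, the first term has the distribution $\mathcal N(0,\|\psi\|^2)$. Under $\PP$ and given $S$, the pair $(X,Y)$ is centred Gaussian, and $X$ has variance
\[
\|\psi\|^2+\sum_{p\notin A}s_p^2\ip{\psi}{v_{x_p}}^2+O(N^{-\infty}).
\]
By Lemma \ref{lem:apriori}, the atoms outside $D_i(z,b/2)$ contribute $O(N^{-\infty})$. Apply the Gaussian tail bound to the first term and Lemma \ref{lem:dom}(i) to $X$, both with $t=\log N$.
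\end{proof}

A finite connected set of marked atoms, with leader at $z$, is called \emph{peripheral} if $D_0(z,b)\not\subset T$. Otherwise it is called \emph{balanced} if
\[
\Big|\sum a_p\varphi_{0,z}(x_p)\Big|\le b^{C_1}\delta,
\]
where the sum is over the set. The constant $C_1=C_1(d,\alpha)$ is fixed in the next proof.

\begin{lem}\label{lem:clusters}
Let $t\ge\delta$ and let $D$ be a box.
\begin{itemize}
\item[(i)] Typically, every free cluster is peripheral or balanced.
\item[(ii)] The balanced sets which meet $D$ and have scale in $(t,2t]$ have mass $\preceq|D|\sigma^2/t^2$. The peripheral sets with scale in $(t,2t]$ have mass $\preceq R^{-1}t^{-\alpha}$.
\item[(iii)] Typically, the following hold for all $t$ and $D$. The atoms of the balanced free clusters which meet $D$ and have scale at most $t$ satisfy $\sum s_p^2\preceq\sigma^2|D|+t^2$. If $t\ge\zeta$, the atoms of all free clusters of scale at most $t$ satisfy $\sum s_p^2\preceq t^2$.
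\end{itemize}
\end{lem}

\begin{proof}
Let $z$ be the position of the leader of a free cluster which is not peripheral. The box $D_0(z,b)$ contains no corner, and all its marked atoms belong to the cluster. Apply Lemma \ref{lem:probe} to the set of all marked atoms, and use Lemma \ref{lem:apriori}(iii). This gives (i) for a suitable $C_1$.

For (ii), consider balanced sets with $m$ atoms. There are $m^m$ ways to choose the leader, an atom in $D$ and a spanning tree. Integrate over the positions along the tree, and over the scales. The result is at most $C|D|t^{-\alpha}(C/b)^{m-1}$. Given all other variables, the height of the leader has density at most $1/t$ and is confined to an interval of length $2b^{C_1}\delta$. We divide by $m!$ and sum over $m$. The mass is
\[
\preceq|D|\,\delta\,t^{-1-\alpha}\le|D|\sigma^2/t^2,
\]
where the last inequality uses $\alpha\ge1$ and $t\ge\delta$. For peripheral sets, root the tree at the leader, which lies in a region of volume $O(b/R)$, and omit the constraint on the height.

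For (iii), reduce to grid boxes as before. For each of the $O(\log N)$ relevant dyadic ranges of scales, Corollary \ref{cor:count} bounds the number of clusters by $C(\mathfrak m+\log^2N)$, where $\mathfrak m$ is the mass in (ii). Each cluster has at most $\log N$ atoms. Summing over the ranges gives $\preceq\sigma^2|D|+t^2$ for the balanced clusters and $\preceq R^{-1}t^{2-\alpha}+t^2$ for the peripheral ones. If $t\ge\zeta$, then $\sigma\le t$ and $R^{-1}\le t^\alpha$.
\end{proof}

The last preparatory lemma says that the probes determine a single jump.

\begin{lem}\label{lem:pin}
There are $c,C>0$ with the following property. Suppose that $|a|,|a'|\ge a_0>0$ and that
\[
|a\varphi_{i,z}(x)-a'\varphi_{i,z}(x')|\le t\quad\text{for all }z\in D_i(x,1)\cup D_i(x',1).
\]
If $t\le ca_0$, then $|a-a'|\le2t$ and $|x-x'|_i\le Ct/a_0$. The second conclusion holds for every $t$ if $|x-x'|_i\le1$.
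\end{lem}

\begin{proof}
Assume $|a|\ge|a'|$. Put $y_l=L_l^i(x_l'-x_l)$ and $f=\prod_l\phi(y_l)$. The choices $z=x$ and $z=x'$ give $|a-a'f|\le t$ and $|af-a'|\le t$. The first inequality implies $1-|f|\le c$. For small $c$, the vector $y$ is therefore close to $0$, and $f>0$. Adding the two inequalities gives $|a-a'|(1+f)\le2t$.

It follows that $|\varphi_{i,z}(x)-\varphi_{i,z}(x')|\le3t/a_0$ for the given $z$. Choose $r\in(0,1)$ with $\phi'(r)\ne0$. Compare the two points $z$ which are obtained from $x$ by shifting its $l$th coordinate by $\pm r/L^i_l$. They give the same value of $\varphi_{i,z}(x)$, so
\[
|\phi(r+y_l)-\phi(r-y_l)|\prod_{l'\ne l}\phi(y_{l'})\le6t/a_0 .
\]
Since $y$ is close to $0$, this gives $|y_l|\le Ct/a_0$. The last assertion follows by taking $C\ge1/c$.
\end{proof}

\subsection{Recovery of edges}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $d\ge1$ and $1\le\alpha<2$, and let $K$ satisfy FM1 or FM2. Let the data be generated by $u^\dagger$ in \eqref{eq:truth}, and define $N,\delta,\zeta,\rho$ by \eqref{eq:scales} and \eqref{eq:rho}. For every $\eta>0$, the posterior probability of the following event tends to $1$ in probability as $n\to\infty$.

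The $k$ largest jumps of $U$ can be numbered as $\hat a_j\chi_{\hat x_j}$, $1\le j\le k$, so that
\begin{equation}\label{eq:rem}
\Big\|U-\sum_{j=1}^k\hat a_j\chi_{\hat x_j}\Big\|_\infty\le N^\eta\zeta
\end{equation}
and, for all $1\le j\le k$ and $1\le i\le d$,
\begin{equation}\label{eq:errors}
N^{-\eta}\delta\le|\hat a_j-a_j^\dagger|\le N^\eta\delta,\qquad
N^{-\eta}\rho\le|(\hat x_j-x_j^\dagger)_i|\le N^\eta\rho .
\end{equation}
\end{thm}

\begin{proof}
We must show that the event holds typically. We may assume that $\eta$ is so small that $N^{2\eta}\zeta\to0$. We take $\varepsilon$ sufficiently small in terms of $\eta$, $d$, $\alpha$ and $k$, and work on the typical events of Lemmas \ref{lem:apriori}--\ref{lem:clusters}. Fix small neighbourhoods $O_j$ of the corners, with disjoint closures in $(0,1)^d$.

\emph{Step 1: the main atoms.} The $j$th corner cluster lies within distance $(b/R)\log N$ of $x_j^\dagger$. Apply Lemma \ref{lem:probe} to the set of all marked atoms, with $i=0$ and $z=x_j^\dagger$. It shows that the sum of $a_p\varphi_{0,z}(x_p)$ over this cluster is $a_j^\dagger+o(1)$. Let $p_j$ be the atom of the cluster with the largest $|a_p|$. Then
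\[
|a_{p_j}|\ge a_0:=\frac{\min_{j'}|a_{j'}^\dagger|}{2\log N}.
\]
We call $\mathbf p=(p_1,\dots,p_k)$ the main atoms.

\emph{Step 2: recording the exceptional atoms.} Let $M=b^{C_2}$, with $C_2$ chosen below. Besides $\mathbf p$, we record the following objects:
\begin{itemize}
\item the set $\mathcal A$ of the other atoms of the corner clusters;
\item the collection $\mathcal B$ of free clusters of scale greater than $M\zeta$;
\item for $0\le i\le d$ and $1\le j\le k$, the point $w_{ij}$ of the lattice $\prod_l(\mathbb Z/L_l^i)$ nearest to $x_{p_j}$;
\item the collections $\mathcal C_{ij}$ of free clusters outside $\mathcal B$ which meet $D_i(w_{ij},2b)$ and have scale greater than $Me_i$, and their union $\mathcal C$.
\end{itemize}
The members of $\mathcal A$ belong to a fixed family of singletons of mass $O(b^{-1}\log^dN)$. By Lemma \ref{lem:clusters}, the members of $\mathcal B$ belong to a fixed family of mass
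\[
\preceq\sigma^2(M\zeta)^{-2}+R^{-1}(M\zeta)^{-\alpha}\preceq1/M .
\]
The boxes $D_i(w_{ij},2b)$ shrink to the corners by \eqref{eq:shapes}, so the free clusters which meet them are balanced. Given $w=(w_{ij})$, the members of $\mathcal C$ therefore belong to a family of mass $\preceq\sum_i\sigma^2|L^i|^{-1}(Me_i)^{-2}\preceq1/M$. The exponents hidden in these bounds do not depend on $C_2$. We choose $C_2$ so that each of the three masses is at most $1$.

Once the lattice points are specified, the set of all atoms in the corner clusters, in $\mathcal B$ and in $\mathcal C_{ij}$ is chosen according to $S$. The same is true without $\mathcal C_{ij}$. There are polynomially many lattice points, so Lemma \ref{lem:probe} applies to these sets. We bound the remaining sums of squares by Lemmas \ref{lem:apriori}(iii) and \ref{lem:clusters}(iii). The main atoms at the other corners contribute $O(N^{-\infty})$. Identifying collections with their unions, we get
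\begin{align}
|\Delta_{i,z}(\{p_j\}\cup\mathcal A\cup\mathcal B)|&\le C\log N\,(e_i+b^C\zeta)\le b^{-1/2},&&z\in O_j,\label{eq:coarse}\\
|\Delta_{i,z}(\{p_j\}\cup\mathcal A\cup\mathcal B\cup\mathcal C_{ij})|&\preceq e_i,&&z\in D_i(w_{ij},2).\label{eq:fine}
\end{align}

\emph{Step 3: the volume count.} Fix $\mathcal A$ and $\mathcal B$. Consider two choices of $p_j$ which lie as close to $x_j^\dagger$ as in Step 1, have heights of modulus at least $a_0$, and satisfy \eqref{eq:coarse}. Subtracting the two inequalities eliminates $\mathcal A$, $\mathcal B$ and the truth. By Lemma \ref{lem:pin}, the two positions differ by at most $1$ in each norm $|\cdot|_i$. Hence only $O(1)$ values of $w$ are possible.

Now fix also $w$ and $\mathcal C$, which determine the collections $\mathcal C_{ij}$. Apply Lemma \ref{lem:pin} in the same way to \eqref{eq:fine}. The case $i=0$ confines $a_{p_j}$ to an interval of length $\preceq\delta$. The case $i\ge1$ confines $(x_{p_j})_i$ to an interval of length $\preceq e_i/L^i_i\preceq\rho$. On $\{|a|\ge a_0\}$, the $(x,a)$-marginal of $\lambda$ has density $\preceq1$. Thus the possible values of $\mathbf p$ form a set of $\lambda^k$-measure
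\begin{equation}\label{eq:volume}
\preceq(\delta\rho^d)^k .
\end{equation}

All recorded atoms are distinct. By Lemma \ref{lem:dom}(iii), we can bound the $\Q$-integral of the number of possible records by integrating first over $\mathbf p$, then over $\mathcal C$, then summing over $w$, and finally integrating over $\mathcal A$ and $\mathcal B$. Collections from a family of mass at most $1$ contribute at most $\sum_m1/m!<3$. If such a collection must contain a member of a subfamily of mass $\mathfrak m$, it contributes at most $3\mathfrak m$. The factor \eqref{eq:volume} cancels the factor $(\delta\rho^d)^{-k}$ in Theorem \ref{thm:transfer}. We draw two conclusions.

First, suppose that a main atom violates a lower bound in \eqref{eq:errors}. Then \eqref{eq:volume} improves by the factor $N^{-\eta}$. This event has $\PP^\dagger$-probability at most $o(1)+b^CN^{-\eta}\to0$.

Second, put $M'=N^{\eta/2}\ge M$ and $F_{ij}=D_i(x_j^\dagger,3b/2)$. Call the following members of a record \emph{excessive}:
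\begin{itemize}
\item an atom of $\mathcal A$ of scale greater than $M'\delta$;
\item a cluster of scale greater than $M'\zeta$;
\item a cluster which, for some $i$ and $j$, meets $F_{ij}$ and has scale greater than $M'e_i$.
\end{itemize}
These conditions do not involve $w$ or $\mathbf p$. The estimates of Step 2 show that they define subfamilies of mass $\preceq1/M'$. Hence the record has an excessive member with $\PP^\dagger$-probability at most $o(1)+b^C/M'\to0$.

\emph{Step 4: conclusion.} Assume that no member is excessive. By Lemma \ref{lem:apriori}(i), the main atoms have scales at least $a_0/\log N>M'\zeta$. All other atoms have scales at most $M'\zeta$. Thus the main atoms form the set $A_1=\{p:s_p>M'\zeta\}$, which is chosen according to $S$. By Lemmas \ref{lem:apriori} and \ref{lem:clusters}(iii),
\begin{equation}\label{eq:total}
\sum_{p\notin A_1}s_p^2\preceq(M'\zeta)^2 .
\end{equation}
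Lemma \ref{lem:dom}(ii) with $t=\log N$ now gives \eqref{eq:rem}, with $(\hat x_j,\hat a_j)=(x_{p_j},a_{p_j})$.

By \eqref{eq:total} and Lemma \ref{lem:probe}, we have $|\Delta_{i,z}(A_1)|\le b^{-1/2}$ for $z\in O_j$. Lemma \ref{lem:pin} gives $|\hat x_j-x_j^\dagger|_i\le1$, and so $F_{ij}\subset D_i(w_{ij},2b)$. A free cluster which meets $F_{ij}$ and has scale greater than $M'e_i$ would thus be recorded and excessive. There is no such cluster. By Lemmas \ref{lem:apriori}(iii) and \ref{lem:clusters}(iii),
\[
\sum_{p\notin A_1,\;x_p\in F_{ij}}s_p^2\preceq(M'e_i)^2 .
\]
Using Lemma \ref{lem:probe} once more, we obtain
\[
|\hat a_j\varphi_{i,z}(\hat x_j)-a_j^\dagger\varphi_{i,z}(x_j^\dagger)|\preceq M'e_i,\qquad z\in D_i(x_j^\dagger,2).
\]
Lemma \ref{lem:pin} and \eqref{eq:shapes} give $|\hat a_j-a_j^\dagger|\preceq M'\delta$ and $|(\hat x_j-x_j^\dagger)_i|\preceq M'\rho$. Since $b^CM'\le N^\eta$, these are the upper bounds in \eqref{eq:errors}.

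Finally, \eqref{eq:rem} implies that every other jump has height at most $2^dN^\eta\zeta\to0$ in modulus. Hence the main atoms are the $k$ largest jumps.
\end{proof}

\begin{cor}\label{cor:rates}
Under FM1, we have $R=n^{1/(2\beta+d+2d/\alpha)}$, and $\rho$ is given by \eqref{eq:rates}. For the backward heat equation, $R\asymp(\log n)^{1/2}$ and $\rho\asymp R^{-1-d/\alpha}$.
\end{cor}

\begin{proof}
By symmetry, we may take $L_1=L_{\max}=r$ in \eqref{eq:rho}. Then $|L|$ ranges over $[r,r^d]$. For $r\le R$, we have $e(L)/r\ge\delta/R$. Under FM1,
\[
e(L)=\sigma\big(|L|^{-1/2}+|L|^{1/2}r^\beta R^{-d-\beta}\big).
\]
This is smallest at $|L|=R^{d+\beta}r^{-\beta}$, which lies in $[r,r^d]$ exactly when $R\le r\le R_1:=R^{(\beta+d)/(\beta+1)}$. For $r\ge R_1$, the best choice is $|L|=r$. Consequently,
\[
\min_{|L|}\frac{e(L)}r\asymp
\begin{cases}
(\delta/R)(r/R)^{\beta/2-1},&R\le r\le R_1,\\
n^{-1/2}r^{\beta-1/2},&r\ge R_1 .
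\end{cases}
\]
The constraint $e(L)\le1$ allows values of $r$ up to the order $n^{1/(2\beta+1)}$. Up to constants, the infimum is attained at this endpoint if $\beta\le1/2$, at $R_1$ if $1/2\le\beta\le2$, and at $R$ if $\beta\ge2$. This is \eqref{eq:rates}.

For the heat equation, \eqref{eq:scales} gives $R\asymp(\log n)^{1/2}$, and $e(L)\le1$ forces $L_{\max}\lesssim R$. Hence $\rho\asymp\delta/R$ by \eqref{eq:elower}.
\end{proof}

\begin{cor}\label{cor:skor}
Let $V=0$ and $\eta>0$. Typically, $|U(y)-u^\dagger(y)|\le N^\eta\zeta$ at every $y\in T$ which satisfies $|y_i-(x_j^\dagger)_i|>N^\eta\rho$ for all $i$ and $j$. If $d=1$, the Skorokhod $J_1$ distance between $U$ and $u^\dagger$ is typically at most $N^\eta\zeta$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} with a smaller $\eta$. At the stated points, $\chi_{\hat x_j}(y)=\chi_{x_j^\dagger}(y)$ for all $j$, and we have $\delta\le\zeta$. For $d=1$, use the piecewise linear time change which maps each $x_j^\dagger$ to $\hat x_j$, and note that $\rho\le\zeta$ for large $n$.
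\end{proof}

\begin{remark}
For the Cauchy process, $d=\alpha=1$, the position error is $n^{-1/(2\beta+1)}$ when $\beta\le1/2$ and $n^{-2/(2\beta+3)}$ when $\beta\ge1/2$. These are the minimax exponents for locating a jump on a Lipschitz background \cite{Neumann,GTZ}. For $\beta\le1/2$, a smoother background does not improve the minimax exponent. For $\beta>1/2$ it does \cite{GTZ}, and the lower bound in \eqref{eq:errors} shows that posterior samples do not benefit from it.
\end{remark}

\begin{remark}
For $d\ge2$, the set excluded in Corollary \ref{cor:skor} extends beyond the edges of $u^\dagger$. This cannot be avoided. Adjacent corners of a box have a common coordinate, whereas two jumps of $U$ almost surely do not. A sample therefore has thin streaks of full contrast along the continuations of the edges. By Theorem \ref{thm:main}, their width is at most $2N^\eta\rho$.
\end{remark}

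\section{Conclusions}

We have shown that a fixed stable sheet prior recovers each corner of a step function by a single jump and creates no other large jumps. We have also found the exact exponents of the errors. Several cases are not covered by our proof.

\begin{itemize}
\item We assumed $\alpha\ge1$. The essential use of this assumption is the bound on balanced clusters in Lemma \ref{lem:clusters}(ii).
\item A smooth background is absorbed here by the Gaussian field $V$. For the pure stable prior and a piecewise Lipschitz unknown, the comparison in Theorem \ref{thm:transfer} would need a local version.
\item Sheets jump only across axis-parallel hyperplanes, so they must approximate a curved edge by a staircase. The structure of this staircase under the posterior remains to be described.
\end{itemize}

\end{document}
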